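# Non-linear Gradient Estimation of Several Parameters: Sharp Convergence Times and the Threshold for Fixed-Time Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rueda-Escobedo and Moreno proved that gradient estimators built from signed powers of the output error converge asymptotically under persistent excitation, provided the exponents differ by at most one. They left open which vector regressors give finite-time or fixed-time convergence. We remove the restriction on the exponents and bound the convergence time from above and from below. The bounds agree up to constants for a class that contains every non-vanishing, persistently exciting Lipschitz regressor and realizes every modulus of continuity. In this class, with exponents on both sides of one, fixed-time convergence holds if and only if $\int_0^1\omega(\tau)^{-2}d\tau<\infty$, where $\omega$ is the modulus of continuity of the direction of the regressor. The critical Hölder exponent is therefore $1/2$, in every dimension $n\ge2$.

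## I. Introduction

This work continues the analysis begun by Rueda-Escobedo and Moreno in [1]. A vector $\theta_0\in\mathbb R^n$ is to be recovered from the scalar measurement $y(t)=u^T(t)\theta_0$. If the regressor $u$ is bounded and persistently exciting (PE), the linear gradient estimator converges exponentially [2]. Its worst-case rate is studied in [3], where strong excitation is shown to be able to slow it down.

To gain speed, [1] replaces the linear correction by a sum of signed powers of the output error. For $n=1$ this gives finite-time and fixed-time convergence. For $n\ge2$, Theorems 4 and 5 of [1] give global uniform asymptotic stability when the exponents differ by at most one. No rate is stated. Finite-time convergence is shown only for a regressor that switches among orthogonal vectors, and the description of the signals that produce it is left as a problem.

Later finite-time results change the hypotheses or the estimator. Those of [4] assume injectivity of the regressor term, whereas here $x\mapsto u^T(t)x$ is never injective. Regressor extension [5], [6] and hybrid resets [7] add states to the estimator. The closest sharp results known to us concern the oscillator with sublinear friction [8]–[10], which corresponds to the particular regressor $(\cos t,\sin t)^T$. Two of its orbits stop in finite time, while others decay like a power of $t$.

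We keep the estimator of [1] and treat all positive exponents in every dimension $n\ge2$. The excitation of $u$ on windows of all lengths gives an upper bound on the convergence time, and the regularity of the direction of $u$ gives a lower bound. Both bounds come from the same functional. This yields an integral criterion for finite-time and fixed-time convergence, and we prove that the criterion is optimal.

## II. Motivation and Problem Statement

Write $\lceil e\rfloor^a=|e|^a\operatorname{sign}(e)$. For gains $g_i>0$ and exponents $p_i>0$ put

$$\varphi(e)=\sum_{i=1}^h g_i\lceil e\rfloor^{p_i},\qquad p=\min_i p_i,\qquad q=\max_i p_i .$$

The estimator is $\dot{\hat\theta}=-\varphi(u^T\hat\theta-y)u$, and [1] is the case $g_i=1$. The error $x=\hat\theta-\theta_0$ obeys

$$\dot x=-\varphi\big(u^T(t)x\big)\,u(t).\tag{1}$$

Let $u:[0,\infty)\to\mathbb R^n$ be measurable with $\|u\|\le u_M$. Since $\varphi$ is continuous and increasing, Carathéodory solutions exist and the distance between two of them never grows. They are therefore unique and complete forward in time. With $V=\|x\|^2/2$ and $e=u^Tx$,

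$$\dot V=-e\,\varphi(e)\le0,\tag{2}$$

so the origin is globally uniformly stable.

The PE condition looks at one window length. Since the effective gain $\varphi(e)/e$ can be unbounded, we need all lengths.

**Definition 1.** For $\tau>0$ let

$$\epsilon(\tau)=\inf_{t\ge0,\ \|w\|=1}\ \frac1\tau\int_t^{t+\tau}|u^T(t')w|\,dt' .$$

The regressor is PE if $\epsilon(T)>0$ for some $T$. Its *excitation profile* $\mu$ is the least concave majorant of $\epsilon$ on $(0,\infty)$. △

**From now on $n\ge2$ and $u$ is bounded and PE.** The letters $c,C$ denote positive constants that do not depend on times, radii or initial conditions. We write $f\asymp g$ for $cg\le f\le Cg$.

**Definition 2.** The regressor is *non-vanishing* if $\inf_t\|u(t)\|>0$. In that case we put $v=u/\|u\|$ and

$$\omega(\tau)=\sup_{|t-t'|\le\tau}\|v(t)-v(t')\| .$$

A non-vanishing regressor is *balanced* if $\omega\le C\mu$. △

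A *gauge* is a bounded nondecreasing function $m:(0,\infty)\to(0,\infty)$ such that

$$m(\tau')\le(1+\tau'/\tau)\,m(\tau)\qquad\text{for all }\tau,\tau'>0.\tag{3}$$

Every bounded positive concave function is a gauge, so $\mu$ is one. So is $\omega$: it is subadditive, and it is positive because PE excludes a constant $v$. Taking $w\perp v(t)$ in Definition 1 gives $\epsilon\le u_M\omega$. The right side of (3) is affine in $\tau'$, and hence

$$\mu\le2u_M\,\omega.\tag{4}$$

Thus balanced means $\mu\asymp\omega$.

**Definition 3.** For $0\le\rho<R\le\infty$, let $\mathbf T(R,\rho)$ be the supremum, over $t_0\ge0$ and $\|x(t_0)\|\le R$, of the time needed to reach $\|x\|\le\rho$. △

The origin is globally uniformly asymptotically stable (GUAS) if $\mathbf T(R,\rho)<\infty$ whenever $0<\rho<R<\infty$. As in [1], it is globally uniformly finite-time stable (GUFTS) if every initial error reaches zero within a time independent of $t_0$. It is uniformly fixed-time stable (UFxTS) if $\mathbf T(\infty,0)<\infty$. The problem is to determine $\mathbf T$.

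## III. Main Result

We first estimate $\mathbf T$, then derive the finite-time criterion, and finally consider individual solutions. The proofs are given in the Appendices.

### A. Convergence time

For a gauge $m$ and $r>0$ define

$$\sigma_m(r)=\min\{s>0:\ r\,m(\tau)\le s+\tau\varphi(s)\ \text{ for all }\tau>0\},\tag{5}$$

$$\Theta_m(R,\rho)=\int_\rho^R\frac{r\,dr}{\sigma_m(r)\,\varphi(\sigma_m(r))}.\tag{6}$$

One may read $\sigma_m(r)$ as the size of the output error that the regressor sustains while $\|x\|=r$.

**Theorem 1.** *For all positive gains and exponents the origin of (1) is GUAS, and*

$$\mathbf T(R,\rho)\le C\,\Theta_\mu(R,\rho)\qquad\text{whenever }R\ge2\rho.\tag{7}$$

*If $u$ is non-vanishing, then*

$$\mathbf T(R,\rho)\ge c\,\Theta_\omega(R,\rho).\tag{8}$$

*The values $\rho=0$ and $R=\infty$ are allowed. In particular, every balanced regressor has $\mathbf T(R,\rho)\asymp\Theta_\omega(R,\rho)$ for $R\ge2\rho$.* △

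The first assertion contains Theorems 4 and 5 of [1] and removes the hypothesis $q\le p+1$, which the authors of [1] expected to be unnecessary. The bound (8) holds for each given regressor, and not only for the worst one in a class.

### B. Finite-time and fixed-time convergence

For a gauge $m$ put

$$I(m)=\int_0^1\frac{d\tau}{m(\tau)^2}.$$

**Theorem 2.**

*(a) Suppose $I(\mu)<\infty$. If $p<1$, the origin is GUFTS. If $q>1$, then $\mathbf T(\infty,\rho)<\infty$ for all $\rho>0$. If $p<1<q$, the origin is UFxTS.*

*(b) Suppose $u$ is non-vanishing and $I(\omega)=\infty$. Then, for all gains and exponents, the origin is not finite-time stable, even locally, and $\mathbf T(\infty,\rho)=\infty$ for all $\rho$.*

*(c) Suppose $u$ is balanced. The origin is GUFTS if and only if $p<1$ and $I(\omega)<\infty$. It is UFxTS if and only if $p<1<q$ and $I(\omega)<\infty$.* △

The condition on the signal involves neither the exponents nor the dimension. The next theorem shows that balanced regressors exist with every modulus of continuity.

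**Theorem 3.** *Let $m$ be a concave gauge with $m(0^+)=0$. For every $n\ge2$ there is a continuous, periodic, non-vanishing PE regressor $W$ with $\mu\asymp\omega\asymp m$. If $m(\tau)/\tau$ is unbounded, then for every bounded Lipschitz signal $u_0$ and every $\eta>0$ the regressor $u_0+\eta W$ is PE and has $\mu\ge cm$.* △

For such an $m$ and $p<1<q$, Theorems 2 and 3 make the following statements equivalent:

1. $I(m)<\infty$.
2. Every regressor with $\mu\ge cm$ for some $c$ gives fixed-time stability.
3. Some non-vanishing regressor with $\omega\le Cm$ for some $C$ gives finite-time stability.

So the integral is the exact threshold, both as a requirement on excitation and as an obstruction from regularity.

### C. Individual solutions

The quantity $\mathbf T$ refers to the worst initial error. Near the origin, almost every initial error is slow.

**Theorem 4.** *Let $p<1$, and let $u$ be non-vanishing with $I(\omega)=\infty$.*

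*(a) For every solution that never reaches zero there is $t_1$ such that*

$$t-t_1\ge c\,\Theta_\omega\big(\|x(t_1)\|,\|x(t)\|\big)\qquad\text{for all }t\ge t_1 .$$

*(b) There is $r_0>0$ such that, for each $t_0$, the initial errors with $\|x(t_0)\|\le r_0$ that reach zero in finite time lie on one Lipschitz curve. In particular they form a set of measure zero.* △

This extends the picture found in [8]–[10] for an autonomous planar equation to time-varying systems of any dimension.

## IV. Examples

Let $m(\tau)=\min(\tau,1)^\alpha$ with $0<\alpha\le1$, and put

$$\nu(a)=\frac{(1-2\alpha)(1-a)}{1-\alpha(1-a)}.$$

By Proposition 1(iv) below, the integrand of $\Theta_m$ is comparable to

$$\begin{cases}r^{\nu(p)-1},&p<1\\ r^{-p},&p\ge1\end{cases}\quad\text{for }r\le1,\qquad\qquad\begin{cases}r^{\nu(q)-1},&q>1\\ r^{-q},&q\le1\end{cases}\quad\text{for }r\ge1.\tag{9}$$

In this section $\rho\le1/2$ and $R\ge2$.

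### A. Lipschitz regressors

By concavity, every PE regressor has $\mu(\tau)\ge c\min(\tau,1)$. Hence every non-vanishing Lipschitz PE regressor is balanced, with $\alpha=1$. Theorem 1 gives

$$\mathbf T(1,\rho)\asymp\rho^{\,1-\max(p,1/p)},\qquad \mathbf T(R,1)\asymp R^{\,1-\min(q,1/q)}.\tag{10}$$

These expressions are replaced by $\log(1/\rho)$ if $p=1$ and by $\log R$ if $q=1$. The upper bounds hold for every bounded PE regressor.

So, for non-vanishing Lipschitz regressors, the linear algorithm is the only member of the family that is globally uniformly exponentially stable.

Consider the regressor $u=(2\cos2t,-\cos3t,5\cos5t)^T$ simulated in [1], with $p=3/4$ and $q=3/2$. It is non-vanishing, because $\cos2t$ and $\cos3t$ have no common zero. By (10) and Theorem 4, $\mathbf T(R,1)\asymp R^{1/3}$, and every solution that does not reach zero satisfies $\|x(t)\|\asymp t^{-3}$ for large $t$. For these solutions the advantage over the linear algorithm reported in [1] can only be transient.

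### B. Hölder regressors

For $0<\alpha<1$ the construction in Theorem 3 gives a Weierstrass series. For instance, $n=2$ and $\alpha=1/3$ give

$$W(t)=\sum_{k\ge0}N^{-k/3}\begin{bmatrix}\cos(2\pi N^kt)\\ \sin(2\pi N^kt)\end{bmatrix},\qquad N=2^{14}.$$

For $p<1<q$, balanced regressors with $\omega\asymp\min(\tau,1)^\alpha$ behave as follows.

| Regularity | $\mathbf T(1,\rho)$ | $\mathbf T(R,1)$ | Convergence |
|---|---|---|---|
| $\alpha<1/2$ | bounded | bounded | fixed-time |
| $\alpha=1/2$ | $\asymp\log(1/\rho)$ | $\asymp\log R$ | exponential |
| $\alpha>1/2$ | $\asymp\rho^{\nu(p)}$ | $\asymp R^{\nu(q)}$ | algebraic |

When $\alpha<1/2$, adding an arbitrarily small multiple of $W$ to any bounded Lipschitz regressor gives fixed-time convergence.

### C. A vanishing regressor

For $u=(\max(\sin t,0),\max(-\sin t,0))^T$, system (1) splits into two scalar PE problems. With unit gains and $p<1<q$ it is UFxTS by [1, Theorem 3], although $u$ is Lipschitz. So non-vanishing cannot be dropped from (10). Here $\epsilon(\tau)=0$ for $\tau\le\pi$, and so $I(\mu)=\infty$. Outside the balanced class, the condition of Theorem 2(a) is therefore not necessary for each individual signal.

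## V. Conclusions

The estimators of [1] converge under PE for all positive exponents, and for balanced regressors their convergence time is given up to constants by (6). With several parameters, the non-linear terms slow the estimator when the regressor is non-vanishing and Lipschitz. They give fixed-time convergence when the regressor is sufficiently exciting on short windows. The boundary is the convergence of $\int_0^1m^{-2}$.

A signal-by-signal characterization for unbalanced regressors remains open. The discontinuous exponent $p=0$ has not been treated.

## Appendix I. Excitation and Regularity

Put $\underline p=\min(p,1)$ and $\bar q=\max(q,1)$. We repeatedly use that $\lambda^p\varphi(s)\le\varphi(\lambda s)\le\lambda^q\varphi(s)$ for $\lambda\ge1$ and $s\ge0$.

The minimum in (5) exists. Indeed, the set of $s\ge0$ that satisfy the constraints is closed, contains $r\sup m$ and does not contain $0$. Define

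$$\ell_m(r)=\frac{\sigma_m(r)}{\varphi(\sigma_m(r))}.$$

**Proposition 1.** *Let $m$ and $m'$ be gauges.*

*(i) For $\lambda\ge1$ we have $\lambda^{1/\bar q}\sigma_m(r)\le\sigma_m(\lambda r)\le\lambda^{1/\underline p}\sigma_m(r)$. If $m\le Cm'$, then $\Theta_{m'}\le C'\Theta_m$.*

*(ii) $\sigma_m(r)\le r\,m(\ell_m(r))\le2\sigma_m(r)$.*

*(iii) $\Theta_m(1,0)<\infty$ if and only if $p<1$ and $I(m)<\infty$. Likewise, $\Theta_m(\infty,1)<\infty$ if and only if $q>1$ and $I(m)<\infty$.*

*(iv) For $m=\min(\tau,1)^\alpha$ the integrand of $\Theta_m$ is comparable to (9).*

*Proof.* (i) The function $G_\tau(s)=s+\tau\varphi(s)$ satisfies $\lambda^{\underline p}G_\tau(s)\le G_\tau(\lambda s)\le\lambda^{\bar q}G_\tau(s)$. So if $s$ is feasible in (5) for $r$, then $\lambda^{1/\underline p}s$ is feasible for $\lambda r$. If $s$ is feasible for $\lambda r$, then $\lambda^{-1/\bar q}s$ is feasible for $r$. This proves the two inequalities. If $m\le Cm'$, then $\sigma_m(r)\le\sigma_{m'}(Cr)\le C''\sigma_{m'}(r)$, which gives the last claim.

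(ii) Write $s=\sigma_m(r)$ and $\ell=\ell_m(r)$. The constraint at $\tau=\ell$ is the upper bound. Suppose $rm(\ell)=s/\lambda$ with $\lambda>1$. By (3), for every $\tau$,

$$rm(\tau)\le(1+\tau/\ell)\,s/\lambda=G_\tau(s)/\lambda\le G_\tau(\lambda^{-1/\bar q}s).$$

This contradicts the minimality of $s$.

(iii) By (ii), the integrand of $\Theta_m$ satisfies

$$\frac{r}{s\varphi(s)}=\frac{r\ell}{s^2}\asymp\frac1r\cdot\frac{\ell}{m(\ell)^2}.\tag{11}$$

By (i), $\log s$ is an increasing bi-Lipschitz function of $\log r$.

If $p\ge1$, then $\ell\ge c$ for $r\le1$. Since $m$ is bounded, (11) is at least $c/r$ and the integral diverges.

If $p<1$, then $d\log\ell/d\log s\to1-p>0$ as $s\to0$. So for small $r$, $\log\ell$ is a bi-Lipschitz function of $\log r$, and $\ell\to0$ as $r\to0$. Changing variables in (11), with $dr/r\asymp d\ell/\ell$, shows that $\Theta_m(1,0)$ and $I(m)$ are finite together.

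At infinity the argument is the same. If $q\le1$, then $\ell\ge c$ for $r\ge1$. If $q>1$, then $d\log\ell/d\log s\to1-q<0$ and $\ell\to0$ as $r\to\infty$.

(iv) Put $a=p$ for $r\le1$ and $a=q$ for $r\ge1$, so that $\ell\asymp s^{1-a}$. In the cases of the top row of (9) we have $\ell\le C$. Then (ii) gives $s^{1-\alpha(1-a)}\asymp r$, and (11) is comparable to $\ell^{1-2\alpha}/r\asymp r^{\nu(a)-1}$. In the other cases $\ell\ge c$, so $s\asymp r$ and the integrand is comparable to $r^{-a}$. ∎

The next estimate refines the window argument of [1], which follows [11]. Splitting the output error at a fixed level is familiar from non-linear damping [12]. Here the level and the window length are both left free. The use of lower bounds on $\epsilon(\tau)$ as $\tau\to0$ is related to the Hölder roughness of [13].

**Proposition 2.** *Let $s,\tau>0$. If $s+u_M^2\tau\varphi(s)\le\frac12\epsilon(\tau)\|x(t)\|$, then $V(t)-V(t+\tau)\ge\tau s\varphi(s)$.*

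*Proof.* All integrals are over $[t,t+\tau]$. By (2), $D:=V(t)-V(t+\tau)=\int e\varphi(e)$. For $t'$ in this interval,

$$|u^T(t')x(t)|\le|e(t')|+u_M\|x(t')-x(t)\|\le|e(t')|+u_M^2\int|\varphi(e)| .$$

Considering the cases $|e|\le s$ and $|e|>s$ gives

$$|e|\le s+\frac{e\varphi(e)}{\varphi(s)},\qquad|\varphi(e)|\le\varphi(s)+\frac{e\varphi(e)}{s}.$$

Averaging over $t'$, we obtain

$$\epsilon(\tau)\|x(t)\|\le\big(s+u_M^2\tau\varphi(s)\big)\Big(1+\frac{D}{\tau s\varphi(s)}\Big).$$

By hypothesis, the last factor is at least $2$. ∎

The lower bounds rest on a trapping property. For the rest of this appendix let $u$ be non-vanishing with $\omega(0^+)=0$, and fix $\tau_0>0$ with $\omega(\tau_0)\le1$. Consider a locally absolutely continuous curve $\xi$ such that

$$\dot\xi=-f(t)v(t),\qquad z:=v^T\xi,\qquad fz\ge0,\qquad|f|\ge\psi(|z|),\tag{12}$$

where $\psi\ge0$ is nondecreasing. Then $z$ is continuous and $r:=\|\xi\|$ is nonincreasing.

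Suppose that $0<t-t_1\le\tau_0$ and that $z$ has no zero in $(t_1,t)$. Put $F=\int_{t_1}^t|f|$. We have

$$z(t)-z(t_1)=\big(v(t)-v(t_1)\big)^T\xi(t)-\int_{t_1}^tf(t')\,v^T(t_1)v(t')\,dt',$$

and $v^T(t_1)v(t')\ge1/2$ because $\omega(\tau_0)\le1$. Therefore

$$|z(t)|\le|z(t_1)|+r(t)\,\omega(t-t_1)-F/2.\tag{13}$$

Let $\beta:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\beta(6r)\le B\beta(r)$ for some $B\ge1$. Call a radius $r>0$ *admissible* if

- (A1) $\beta(r)\le r/4$;
- (A2) $r\,\omega(\tau)\le\beta(r)+\frac\tau4\psi(\beta(r))$ for all $\tau>0$;
- (A3) $\tau_0\,\psi(\beta(r))\ge4(B+1)\beta(r)$.

**Proposition 3.** *If $|z(t_0)|\le\beta(r(t_0))$ and $r(t)$ is admissible for all $t\in[t_0,t_2]$, then $|z(t_2)|\le(B+1)\beta(r(t_2))$.*

*Proof.* We may assume $|z(t_2)|>\beta(r(t_2))$. Let $t_1$ be the last time before $t_2$ at which $|z|\le\beta(r)$. Take $t\in(t_1,t_2]$ with $t-t_1\le\tau_0$.

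By (13) and (A1), $F\le r(t_1)/2+2r(t)$. Since $r(t_1)\le r(t)+F$, we get $r(t_1)\le6r(t)$. Hence $|z(t_1)|\le B\beta(r(t))$.

On $(t_1,t]$ we have $|z|>\beta(r)\ge\beta(r(t))$, so $F\ge(t-t_1)\psi(\beta(r(t)))$. Now (13) and (A2) give

$$0<|z(t)|\le(B+1)\beta(r(t))-\frac{t-t_1}{4}\,\psi(\beta(r(t))).$$

By (A3) this is impossible at $t=t_1+\tau_0$. So $t_2<t_1+\tau_0$, and we may take $t=t_2$. ∎

## Appendix II. Proof of Theorems 1 to 4

### A. Proof of Theorem 1

It suffices to treat $0<\rho<R<\infty$. The cases $\rho=0$ and $R=\infty$ follow by monotone limits.

*Upper bound.* Put $\kappa=4\max(1,u_M^2)$. Fix $r>0$ and $0<s<\sigma_\mu(r/\kappa)$. The affine function $\tau\mapsto s+\tau\varphi(s)$ does not majorize $r\mu/\kappa$. Since $\mu$ is the least concave majorant of $\epsilon$, it does not majorize $r\epsilon/\kappa$ either. Hence for some $\tau>0$,

$$s+u_M^2\tau\varphi(s)\le r\,\epsilon(\tau)/4 .$$

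By Proposition 2, $V$ drops by at least $\tau s\varphi(s)$ on every window of length $\tau$ that starts with $\|x\|>r/2$. If $\|x(t_0)\|\le r$, the number $N$ of consecutive such windows from $t_0$ satisfies $N\tau s\varphi(s)\le r^2/2$. At time $t_0+N\tau$ we have $\|x\|\le r/2$. Letting $s$ increase to $s_*=\sigma_\mu(r/\kappa)$ and using Proposition 1(i), we get

$$\mathbf T(r,r/2)\le\frac{r^2}{2s_*\varphi(s_*)}\le C\,\Theta_\mu(r,r/2).$$

For $R\ge2\rho$, cover $[\rho,R]$ by $[\rho,2\rho]$ and by those intervals $[2^{-j-1}R,2^{-j}R]$ that it contains. Almost every point is covered at most twice. Adding the times proves (7), and GUAS follows.

*Lower bound.* Put $r=\|x\|$ and $z=v^Tx$. Then $\dot x=-fv$ with $f=\|u\|\varphi(\|u\|z)$. Since $\|u\|$ is bounded above and below,

$$c_0\varphi(|z|)\le|f|\le C_0\varphi(|z|)$$

for some $c_0\le1$ and $C_0$. Suppose that on a time interval $[t_1,t]$ we have $r>0$ and

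$$|z|\le C\sigma_\omega(r).\tag{14}$$

Then $-r\dot r=fz\le C'\sigma_\omega(r)\varphi(\sigma_\omega(r))$. Integration gives

$$t-t_1\ge c\,\Theta_\omega\big(r(t_1),r(t)\big).\tag{15}$$

If $\omega(0^+)>0$, Proposition 1(ii) gives $\sigma_\omega(r)\ge cr$. Then (14) always holds, and (8) follows.

Now let $\omega(0^+)=0$. We apply Proposition 3 to $\xi=x$ with

$$\psi=c_0\varphi,\qquad\beta=K\sigma_\omega,\qquad K=(4/c_0)^{1/p},\qquad B=6^{1/\underline p}.\tag{16}$$

We have $\psi(\beta(r))\ge4\varphi(\sigma_\omega(r))$, so (A2) holds for every $r$ by (5). By Proposition 1(ii) and the definition of $\ell_\omega$,

$$\frac{\beta(r)}{r}\le K\omega(\ell_\omega(r)),\qquad\frac{\psi(\beta(r))}{\beta(r)}\ge\frac{4}{K\ell_\omega(r)}.$$

So there is $\ell_0>0$ such that $r$ is admissible whenever $\ell_\omega(r)\le\ell_0$. Where $\ell_\omega(r)\ge\ell_0$, Proposition 1(ii) gives $\sigma_\omega(r)\ge r\omega(\ell_0)/2$, and (14) holds because $|z|\le r$.

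The function $\varphi(s)/s=\sum g_is^{p_i-1}$ is convex in $\log s$, and $\sigma_\omega$ is continuous and increasing. Hence $\{r:\ell_\omega(r)\ge\ell_0\}$ is an interval, possibly empty. So $[\rho,R]$ splits into at most three closed intervals, on each of which either $\ell_\omega\le\ell_0$ or $\ell_\omega\ge\ell_0$. One of them, $[\rho',R']$, carries at least a third of $\Theta_\omega(R,\rho)$.

Choose $x(t_0)\perp v(t_0)$ with norm $R'$, which is possible because $n\ge2$. In either case (14) holds until $r=\rho'$, by Proposition 3 in the first case. By (15),

$$\mathbf T(R,\rho)\ge\mathbf T(R',\rho')\ge\frac c3\,\Theta_\omega(R,\rho).$$

The statement on balanced regressors now follows from Proposition 1(i). ∎

### B. Proof of Theorem 2

Part (a) follows from (7) and Proposition 1(iii).

In part (b), $\mathbf T(\infty,\rho)=\infty$ by (8) and Proposition 1(iii). If $p\ge1$, then $\|\dot x\|\le C\|x\|$ on bounded sets, so no nonzero solution reaches zero, whatever the regressor.

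Let $p<1$. The condition $I(\omega)=\infty$ forces $\omega(0^+)=0$. Since $\ell_\omega(r)\to0$ as $r\to0$, all small radii are admissible for (16). A solution with small nonzero $x(t_0)\perp v(t_0)$ therefore satisfies (15), with $t_1=t_0$, as long as it is nonzero. Since $\Theta_\omega(r(t_0),0)=\infty$, it never reaches zero.

In part (c), $I(\mu)$ and $I(\omega)$ are finite together, so sufficiency follows from (a). The necessity of $p<1$ and of $I(\omega)<\infty$ was just shown. If $q\le1$, then $\mathbf T(\infty,1)=\infty$ by (8) and Proposition 1(iii). ∎

### C. Proof of Theorem 3

Take the first $n$ entries of

$$(\cos2\pi t,\ \sin2\pi t,\ \cos6\pi t,\ \sin6\pi t,\ \cos10\pi t,\ \dots)$$

and normalize this vector to obtain $\gamma(t)$. The curve $\gamma$ has unit norm, period $1$ and some Lipschitz constant $L$. Its entries are linearly independent, so

$$\delta:=\min_{\|w\|=1}\int_0^1|\gamma^Tw|\,dt\in(0,1].$$

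Since $\gamma(t+\frac12)=-\gamma(t)$, for every unit vector $w$ and every real $b$ we have

$$\int_0^1|\gamma^Tw+b|\,dt=\frac12\int_0^1\big(|\gamma^Tw+b|+|\gamma^Tw-b|\big)\,dt\ge\delta.\tag{17}$$

If $m(\tau)/\tau$ is bounded, then $m\asymp\min(\tau,1)$, and $W=\gamma$ works by Section IV-A.

Otherwise $m(\tau)/\tau$, which is nonincreasing, tends to infinity as $\tau\to0$. We select scales by Oskolkov's device [14]. Put $A=1+2(L+1)/\delta\ge3$ and $T_0=1$. Let $T_{k+1}$ be the largest $\tau\in\{T_k/2,T_k/4,\dots\}$ such that

$$m(\tau)\le\frac{m(T_k)}{A}\qquad\text{and}\qquad\frac{m(\tau)}{\tau}\ge A\,\frac{m(T_k)}{T_k}.\tag{18}$$

With $a_k=m(T_k)$, define

$$W(t)=\sum_{k\ge0}a_k\,\gamma(t/T_k).$$

This function is continuous and $1$-periodic, and $\|W\|\ge a_0-a_0/(A-1)\ge a_0/2$.

*Regularity.* Let $\tau\in[T_{k+1},T_k]$ and $|t-t'|\le\tau$. By (18) and concavity,

$$\|W(t)-W(t')\|\le L\tau\sum_{j\le k}\frac{a_j}{T_j}+2\sum_{j>k}a_j\le2L\tau\frac{a_k}{T_k}+4a_{k+1}\le(2L+4)\,m(\tau).$$

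Hence $\omega\le Cm$ on $(0,1]$.

*Excitation.* Consider any window of length $T_k$. On it, the sum of the terms with $j<k$ differs from a constant vector by at most

$$LT_k\sum_{j<k}\frac{a_j}{T_j}\le\frac{La_k}{A-1}.$$

The sum of the terms with $j>k$ has norm at most $a_k/(A-1)$. By (17),

$$\epsilon(T_k)\ge\delta a_k-\frac{(L+1)a_k}{A-1}=\frac{\delta a_k}{2}.\tag{19}$$

Since $\mu$ is concave and nondecreasing, for $\tau\in[T_{k+1},T_k]$ we get

$$\mu(\tau)\ge\frac\delta2\max\big(a_{k+1},\ \tau a_k/T_k\big).$$

One of the two conditions in (18) fails at $2T_{k+1}$.

- If the first fails, then $a_{k+1}\ge m(2T_{k+1})/2>a_k/(2A)\ge m(\tau)/(2A)$.
- If the second fails, then $m(\tau)/\tau\le m(2T_{k+1})/T_{k+1}<2Aa_k/T_k$.

In both cases $\mu(\tau)\ge\delta m(\tau)/(4A)$. All gauges are comparable on $[1,\infty)$, so together with (4) this gives $\mu\asymp\omega\asymp m$.

Finally, let $u_0$ have Lipschitz constant $L_0$. On a window of length $T_k$ it differs from a constant by at most $L_0T_k$. For the regressor $u_0+\eta W$, the proof of (19) gives $\epsilon(T_k)\ge\eta\delta a_k/2-L_0T_k$. Since $a_k/T_k\to\infty$, this is at least $\eta\delta a_k/4$ for large $k$. The argument above gives $\mu\ge cm$ for small $\tau$, and hence for all $\tau$. ∎

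### D. Proof of Theorem 4

As in the proof of Theorem 2, $\omega(0^+)=0$, and we can choose $r_0\le1$ so that all radii in $(0,r_0]$ are admissible for (16). Consider a solution with $\|x(t_0)\|\le r_0$. Call it *slow* if $r(t_1)>0$ and $|z(t_1)|\le\beta(r(t_1))$ at some time $t_1\ge t_0$. Otherwise call it *fast*.

*Slow solutions.* By Proposition 3, a slow solution satisfies (15) from $t_1$ on, as long as it is nonzero. Since $\Theta_\omega(r(t_1),0)=\infty$, it never reaches zero.

*Fast solutions.* A fast solution has $|z|>\beta(r)$ as long as it is nonzero. Take a window $[t,t+\tau_0]$, let $F$ be the integral of $|f|$ over it, and put $r_+=r(t+\tau_0)$.

If $r_+>0$, then $F\ge\tau_0\psi(\beta(r_+))$. By (A2) and (A3), $r_+\omega(\tau_0)\le3F/8$. So (13) gives

$$F/8\le|z(t)|-|z(t+\tau_0)| .$$

If $r_+=0$, the same inequality follows by applying (13) up to the time at which $x$ vanishes. We sum over consecutive windows. Since $x\to0$ by Theorem 1,

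$$r(t)\le\int_t^\infty|f|\le8|z(t)|\qquad\text{for all }t\ge t_0.\tag{20}$$

From $-r\dot r=fz\ge c_0|z|\varphi(|z|)$ we then obtain $\dot r\le-c_1r^p$. So fast solutions reach zero in finite time.

Every solution eventually enters the ball of radius $r_0$. If it never reaches zero, it is slow from then on. This proves (a).

*The exceptional set.* We use a cone argument of the kind that is standard for stable manifolds. Let $x_1,x_2$ be fast solutions with $x_1(t_0)\ne x_2(t_0)$. Put

$$\xi=x_1-x_2,\qquad\zeta=v^T\xi,\qquad M=\|x_1\|+\|x_2\|\le2 .$$

Then $\dot\xi=-(f_1-f_2)v$, and $f_1-f_2$ has the sign of $\zeta$. Since $p<1$, we have $\dot M\le-c_1M^p$. We claim that, while $M>0$,

$$c_2\,r_0^{p-1}|\zeta|\le|f_1-f_2|\le C_2\,M^{p-1}|\zeta|.\tag{21}$$

The left inequality follows from $\varphi'(e)\ge c|e|^{p-1}$ and $|e|\le u_Mr_0$. For the right one, homogeneity gives

$$\big|\lceil z_1\rfloor^a-\lceil z_2\rfloor^a\big|\le C_a\max(|z_1|,|z_2|)^{a-1}|z_1-z_2|\qquad(a>0),$$

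and (20) gives $M/16\le\max(|z_1|,|z_2|)\le M$. The constants $c_1,c_2,C_2$ do not change when $r_0$ is reduced.

Fix $\eta\in(0,1/4]$ with $49\eta^2C_2\le c_1/2$. We apply Proposition 3 to $\xi$, this time with

$$\beta(r)=\eta r,\qquad B=6,\qquad\psi(s)=c_2r_0^{p-1}s .$$

Since $\omega(0^+)=0$ and $\omega\le2$, every radius is admissible once $r_0$ is small enough. We fix such an $r_0$.

Suppose that $|\zeta(t_0)|\le\eta\|\xi(t_0)\|$. Then $|\zeta|\le7\eta\|\xi\|$ until $\xi$ first vanishes, which happens in finite time. Up to that time, (21) gives

$$\frac{d}{dt}\log\|\xi\|=-\frac{(f_1-f_2)\zeta}{\|\xi\|^2}\ge-\frac{c_1}{2}M^{p-1}\ge\frac12\,\frac{d}{dt}\log M .$$

So $\|\xi\|^2/M$ is positive and nondecreasing. But $\|\xi\|^2/M\le\|\xi\|$, which tends to zero. This contradiction shows that

$$\|x_1(t_0)-x_2(t_0)\|\le\eta^{-1}\big|v^T(t_0)\big(x_1(t_0)-x_2(t_0)\big)\big|$$

for any two fast solutions. Their initial values are therefore the image of a subset of $\mathbb R$ under a Lipschitz map. Extending this map to $\mathbb R$, one coordinate at a time, gives the curve in (b). It has measure zero because $n\ge2$. ∎
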